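# Error-Modulated Hebbian Learning Can Exponentially Outpace Population Gradient Descent, and Can Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a network learn when its hidden synapses receive only a global error signal? Bordelon & Pehlevan (2023) introduced an error-modulated Hebb rule and found, in the cases they examined, that it is stable but learns almost no task-relevant features. We show that neither conclusion extends to general data in two-layer ReLU networks with square loss.

We give explicit targets on $D$-dimensional Gaussian inputs which this rule learns with width, richness, sample size and number of steps polynomial in $D$. Both layers are trained together from Gaussian initialization up to a prescribed time. The rule also succeeds when its population updates carry inverse-polynomial Gaussian noise. With the same noise, gradient descent, feedback alignment, direct feedback alignment and gated linear networks of any depth need $2^{\Omega(D)}$ weight updates. Without noise, population gradient flow on the same two-layer network needs exponential time from a paired initialization, from which the Hebb rule still succeeds.

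We then study stability at infinite width. Two-layer linear networks converge on every finite, linearly realizable data set. For ReLU networks at any positive richness, there are six points in the plane on which the loss never falls below three quarters of its initial value and the weights diverge exponentially.

## 1 Introduction

Biologically motivated learning rules are usually judged by how much of the performance of gradient descent (GD) they retain. Feedback alignment (FA; Lillicrap et al., 2016) and direct feedback alignment (DFA; Nøkland, 2016) give up the exact backward weights. Gated linear networks (GLN; Fiat et al., 2019) give up adaptive gates. Hebbian rules dispense with the backward pass altogether, so one expects them to be the weakest.

Bordelon & Pehlevan (2023) compared these five rules using a dynamical mean field theory (DMFT), in which a richness parameter $\gamma_0$ sets the amount of feature learning. Their Hebb rule multiplies the product of pre- and postsynaptic activity by the squared error. They concluded that this rule is stable without regularization, and that its features follow the inputs rather than the task. The evidence was an exact reduction for a two-layer linear network on whitened data, together with numerical solutions.

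We ask how far these two conclusions can be extended. Our contributions, all for square loss, are the following.

1. For two-layer ReLU networks on sign-symmetric data with even labels, the Hebbian DMFT closes. The hidden weights remain Gaussian at every richness (Proposition 1).
2. For an explicit family of targets on Gaussian inputs, the unmodified Hebb rule finds a hidden plane and reaches small test error with polynomial resources (Theorem 2).
3. On the same family, the other four rules need exponential resources under noisy population updates. So do exact population gradient flow from a paired initialization, and the lazy limits of all five rules (Theorem 3).
4. At infinite width, stability extends from whitened data to all finite realizable data for two-layer linear networks. It fails for ReLU networks at every $\gamma_0>0$ (Theorem 4).

### 1.1 Related Works

Garg & Vempala (2022) separated FA from GD, in favor of GD, for low-rank matrix factorization. The relation between Hebbian learning and principal components goes back to Oja (1982). Lyu et al. (2021) used the fact that a ReLU acts linearly on sign-symmetric data.

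Our targets are a single-harmonic version of the planar construction of Diakonikolas et al. (2020), who proved its hardness for correlational queries. Our noisy lower bound uses the comparison with a label-free run due to Abbe & Sandon (2020) and Abbe & Boix-Adserà (2022). We claim no new technique on that side. Barzilai & Shamir (2026) study lower bounds for SGD outside such query models.

It is known that a nonlinear transformation of the labels can evade correlational lower bounds. Spectral algorithms do this explicitly (Mondelli & Montanari, 2019; Chen et al., 2021). Gradient methods can do it by reusing batches (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024) or by changing the loss (Joshi et al., 2024). Zhang et al. (2025) obtain nearly optimal sample sizes for generic multi-index models with layer-wise GD. The closest mechanism is in Tsiolis et al. (2025). Their alternating SGD contains a term $y^2\phi\phi'$, which for ReLU is the Hebbian drift at zero output.

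The neural network guarantees in this literature typically fix the link function, and either train the layers separately or separate their time scales (see Bruna & Hsu, 2025). Our rule has no backward pass and trains both layers together. We also let the frequency of the link grow with $D$, which is what makes the separation exponential. The main technical step is a stability bound for the joint dynamics that is polynomial in this frequency.

## 2 The Hebb Rule in a Two-Layer Network

We write $\langle\cdot\rangle$ for the average over data, $\|\psi\|^2=\langle\psi^2\rangle$, and $\Delta=y-f$. The network and rule of Bordelon & Pehlevan (2023) are

$$
f=\frac1{\gamma_0N}\sum_{i=1}^NV_i\phi(h_i),\quad h_i=\frac{W_i\cdot x}{\sqrt D},\quad
\frac{dV_i}{dt}=\gamma_0\langle\Delta\phi(h_i)\rangle,\quad
\frac{dW_i}{dt}=\frac{\gamma_0}{\sqrt D}\langle\Delta^2\phi(h_i)x\rangle .
$$

Averaging rather than summing over examples only rescales time. Unless stated otherwise, $\phi(h)=\max(h,0)$.

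In the *standard* initialization all weights are independent standard Gaussians. In the *paired* initialization we draw $N/2$ neurons in this way and duplicate each with its readout negated, so that $f=0$.

Set $w_i=W_i/\sqrt{\gamma_0}$, $b_i=V_i/\sqrt{\gamma_0D}$ and $\tau=\gamma_0t/D$. With dots for $\tau$-derivatives and $\mathbb E$ for the average over neurons,

$$
f(x)=\mathbb E[b\,\phi(w\cdot x)],\qquad \dot b=\langle\Delta\,\phi(w\cdot x)\rangle,\qquad \dot w=\langle\Delta^2\phi(w\cdot x)\,x\rangle. \tag{1}
$$

For neuron variables we write $\|w\|^2=\mathbb E|w|^2$. At infinite width, $\mathbb E$ is the expectation over independent $w(0)\sim\mathcal N(0,I/\gamma_0)$ and $b(0)\sim\mathcal N(0,1/(\gamma_0D))$. Equation (1) is then the two-layer DMFT.

**Proposition 1.** *Suppose a finite data set is invariant under $x\mapsto-x$ and $y(-x)=y(x)$. At infinite width, for every $\gamma_0>0$,*

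$$
w(\tau)=M(\tau)w(0),\qquad \dot M=\tfrac12\langle\Delta^2xx^\top\rangle M,\qquad M(0)=I.
$$

The preactivations thus remain Gaussian, and the rule learns a linear map of the input. It stretches the directions in which the squared error is large, and these directions can depend on the task.

## 3 Task-Relevant Features from a Global Error Signal

Let $x\sim\mathcal N(0,I_D)$ with $D\ge3$. Let $\Pi$ project onto an unknown plane, and let $(r,\theta)$ be polar coordinates of $z=\Pi x$. For $k\in\{6,10,14,\dots\}$, the target is

$$
y(x)=r\cos k\theta,\qquad \|y\|=1. \tag{2}
$$

A polynomial of degree below $k$ has only angular frequencies below $k$, so it is orthogonal to $y$. The squared label, however, reveals the plane. Since $\langle r^2\rangle=2$ and $\langle r^4\rangle=8$,

$$
\langle y^2xx^\top\rangle=I+\Pi. \tag{3}
$$

For all five rules, each coordinate of an update has the form $\langle\Delta\psi\rangle$ or $\langle\Delta^2\psi\rangle$, where $\psi(x)$ is determined by the current network. We call training *$\delta$-noisy* if each such population average receives an independent $\mathcal N(0,\delta^2\|\psi\|^2)$ error.

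### 3.1 The Hebb Rule Learns with Polynomial Resources

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. Let $0<\varepsilon\le1/2$, $\Lambda=Dk/\varepsilon$, $\gamma_0,N\ge\Lambda^{C_*}$ and $P,n\ge\gamma_0^{C_*}$. There is a time $T\le C_*\log\gamma_0$, depending only on $k,\varepsilon,\gamma_0$, such that for every target (2) and either initialization,*

$$
\|y-f_T\|\le\varepsilon\qquad\text{and}\qquad\|(I-\Pi)w(T)\|\le\varepsilon\|w(T)\|
$$

*with probability at least $1-\varepsilon$. The first norm is the population error. This holds for each of the following ways of running (1) on $[0,T]$:*

- *the exact population flow;*
- *the flow, or $n$ equal Euler steps, on one training set of $P$ independent examples;*
- *$n$ equal $\delta$-noisy Euler steps with $\delta\le1/n$.*

### 3.2 Rules Linear in the Error Need Exponential Resources

Call an algorithm *linear in the error* if it accesses the labels only through averages $\langle(y-f)\psi\rangle$. The functions $f,\psi\in L^2$ may depend on earlier answers and on internal randomness. This class includes GD, FA with any initial feedback correlation, DFA and GLN, at every depth, width and richness. For these rules the number of averages is the number of steps times the number of weights.

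**Theorem 3.** *Rotate the target (2) by a Haar-random orthogonal matrix, and let $d=\binom{D+k-2}{k}$.*

*(a) An algorithm that is linear in the error and uses at most $n_q$ $\delta$-noisy averages has expected squared error at least*
$$1-\frac1d-\frac1{2\delta}\sqrt{\frac{n_q}{d}}.$$

*(b) Train the two-layer network of Section 2 by exact population gradient flow on $\frac12\|\Delta\|^2$, at the mean-field rate $\gamma_0^2N$, from the paired initialization. With probability at least $1-CNe^{-D/C}$, for an absolute constant $C$,*
$$\|y-f_t\|^2\ge1-\frac{6\sqrt D}{\gamma_02^{k}}\qquad\text{for all }t\le\frac{2^k}{768\,\gamma_0N}.$$

*(c) A predictor in the span of $P$ functions chosen independently of the target has expected squared error at least $1-P/d$. This covers the lazy infinite-width limits of all five rules on $P$ examples.*

Take $k=D\equiv2\pmod 4$, so that $d\ge2^{D-2}$. Fix $\varepsilon$, choose $\gamma_0,N,P,n$ polynomial in $D$ as in Theorem 2, and set $\delta=1/n$. The Hebb rule then learns the target. Reaching squared error $1/2$ requires $2^{\Omega(D)}$ updates in (a), $2^{\Omega(D)}$ time in (b), and $2^{\Omega(D)}$ examples in (c).

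### 3.3 An Exactly Solvable Trajectory Explains the Separation

Identify the hidden plane with $\mathbb R^2\cong\mathbb C$. For $g$ in this plane, integration over the angle gives

$$
\langle re^{\mathrm ij\theta}\phi(g\cdot z)\rangle=\lambda_j|g|e^{\mathrm ij\arg g},\qquad
\lambda_j=\frac{2\cos(j\pi/2)}{\pi(1-j^2)}\ \ (j\ne\pm1),\qquad\lambda_{\pm1}=\tfrac12. \tag{4}
$$

Put $\lambda=\lambda_k=2/(\pi(k^2-1))$, and index neurons by a standard Gaussian $g$ in the plane. By (3) and (4), the ansatz $w=\sigma g$, $b=u\,y(g)$ solves (1), with $f=cy$ and $\Delta=ay$, if

$$
\dot\sigma=a^2\sigma,\qquad\dot u=a\kappa,\qquad\text{where}\quad\kappa=\lambda\sigma,\quad c=\kappa u,\quad a=1-c. \tag{5}
$$

We start it from $\sigma(0)=\gamma_0^{-1/2}$ and $u(0)=0$.

Along this trajectory, weights in the plane grow at rate $a^2$, while perpendicular weights would grow at rate $a^2/2$. For large $\gamma_0$, the neurons should therefore concentrate near the plane before the output becomes appreciable. They remain spread over all angles, so the readout can then fit the target.

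The difficulty is that the features keep moving while the readout fits. The target is a cancellation among neurons of total mass of order $k^2$. A direct Grönwall estimate therefore amplifies errors by $e^{\mathrm{poly}(k)}$, which would erase the separation. Appendix A shows that the amplification is only polynomial.

## 4 Stability Holds for Linear Networks and Fails for ReLU

**Theorem 4.** *Consider (1) at infinite width.*

*(a) Let $\phi(h)=h$. For every $\gamma_0>0$ and every finite data set whose labels are a linear function of the inputs, $\|w\|$ and $\|b\|$ stay bounded and $\|\Delta\|\to0$.*

*(b) Let $\phi$ be the ReLU and $0<\eta\le1/2$. Give label $1$ to $\pm(1,\eta)$ and $\pm(1,-\eta)$, and label $-2$ to $\pm(1,0)$. The initial value of $\|\Delta\|^2$ is $2$, and the lazy dynamics fit these data. For every $\gamma_0\ge12\eta^3$, however,*

$$
\|\Delta(\tau)\|^2\ge\tfrac32\ \text{ for all }\tau,\qquad\liminf_{\tau\to\infty}\|\Delta(\tau)\|^2\ge2,\qquad\|w(\tau)\|\ge\gamma_0^{-1/2}e^{3\tau/4}.
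$$

In (b), only neurons whose kink passes between the data points can reduce the error. The Hebbian drift removes them from this wedge faster than the readout can use them. The error then persists and keeps the drift active.

## 5 Discussion

The error-modulated Hebb rule is not uniformly weaker than GD. Weighting by the squared error lets it detect structure that is exponentially hard to find through correlations with the label. The same drift can also remove the features needed for a simple task.

Our separation concerns a particular family of regression targets and a prescribed stopping time, and we have not optimized $C_*$. Theorem 3 does not cover noise-free SGD with data reuse, or other losses. For labels $\pm1$ the quantity $y^2$ is constant, so the mechanism in (3) is absent. Characterizing all targets that the rule learns, and extending the analysis to deeper networks, remain open.

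# Appendix

## A Proof of Theorem 2

The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le\Lambda^CY$. The constant $C_*$ is chosen last.

### A.1 Bounds on the Reference Trajectory

From (5), $\dot a=-a(\kappa^2+ac)$, so $a$ is positive and decreasing. Moreover $\frac{d}{d\tau}\kappa^2=2a^2\kappa^2\le-2a\dot a$. This gives $\kappa^2\le\kappa(0)^2+1\le2$.

While $a\ge1/2$, we have $\dot\kappa\ge\kappa/4$ and $\dot u\le2\dot\kappa$, so $u\le2\kappa$. This phase ends within time $4\log(\sqrt2/\kappa(0))$. At its end $1/2=\kappa u\le2\kappa^2$, so $\kappa\ge1/2$. Afterwards $u\le1/\kappa\le2$ and $\dot a\le-a/4$.

Define $T$ by $a(T)=\varepsilon/2$. The second phase lasts at most $4\log(1/\varepsilon)$, so $T\le C\log\gamma_0$. Put $m=\min(1,\sigma)$. Using $d\tau\le4\,d\sigma/\sigma$ in the first phase, we obtain on $[0,T]$

$$
u\le3,\qquad\kappa,c\le Cm,\qquad\sigma\lesssim1,\qquad\int_0^Tm\le C\log\Lambda,\qquad\int_0^T(\sigma+\sqrt\sigma)\lesssim1. \tag{6}
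$$

### A.2 Sampling, Discretization and Noise as a Perturbation

Let $\Theta=(w,b)$, and let $\mathbb F$ be the population vector field in (1). Interpolate Euler iterates linearly. We claim that, with probability at least $1-\varepsilon/2$, the chosen procedure satisfies

$$
\dot\Theta=\mathbb F(\Theta)+\xi,\qquad\|\xi\|\le1/\gamma_0, \tag{7}
$$

for as long as $\|\Theta\|\le\gamma_0$. It suffices to bound each source of error by $1/(2\gamma_0)$.

*Sampling.* By (4) and homogeneity, $\Delta$ is a mixture of functions $\phi(e\cdot x)$ with $|e|=1$. The total mass is at most $2/\lambda+\|\Theta\|^2\le C\gamma_0^2$. The empirical and population vector fields therefore differ by at most $C\gamma_0^5S$. Here $S$ is the largest sampling error, over unit vectors $e_j$, of the averages of

$$
\phi(e_1\cdot x)\phi(e_2\cdot x)\qquad\text{and}\qquad\phi(e_1\cdot x)\phi(e_2\cdot x)\phi(e_3\cdot x)\,(e_4\cdot x).
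$$

We use a standard bound (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose a class is indexed by a subset of $\mathbb R^p$ of diameter at most $4$, and is bounded by $H(x)$ and $H(x)$-Lipschitz in the index. Then its expected maximal sampling error is at most $C\|H\|\sqrt{p/P}$. Here $p\le4D$ and $H=C(1+|x|^4)$. Markov's inequality gives the claim for $P\ge\gamma_0^{C_*}$.

*Noise.* At each step the noise has conditional mean square norm at most $CD\delta^2\gamma_0^2$. The probability that it ever exceeds $1/(2\gamma_0)$ is at most $CnD\delta^2\gamma_0^4\le CD\gamma_0^4/n\le\varepsilon/2$.

*Discretization.* By Gaussian moment bounds, $\mathbb F$ is bounded by $C\gamma_0^5$ and is $C\gamma_0^4$-Lipschitz on the ball $\|\Theta\|\le\gamma_0$. Freezing it for a time $T/n$ causes an error of at most $CT\gamma_0^9/n\le1/(2\gamma_0)$.

### A.3 Linearizing around the Reference Trajectory

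As in Dobrushin (1979), we place the finite and infinite networks on one probability space. Couple a uniformly chosen neuron with a planar standard Gaussian $g$ so as to minimize $\|\Pi w(0)/\sigma(0)-g\|$. From now on $\mathbb E$ refers to this coupling.

Put $g_\perp=(I-\Pi)w(0)/\sigma(0)$ and $s=(\sigma(0)/\sigma)^{1/2}\le1$. Define $\omega,v,\beta,h$ by

$$
w=\sigma\omega,\qquad\omega=g+sg_\perp+v,\qquad b=u\,y(g)+\beta,\qquad f=cy+h.
$$

The expected squared Wasserstein-2 distance between a planar Gaussian and its $N$-point empirical measure is at most $CN^{-1/2}$ (Fournier & Guillin, 2015, Theorem 1). For either initialization, Markov's inequality therefore gives, with probability at least $1-\varepsilon/2$,

$$
\|g_\perp\|\lesssim1,\qquad\|v(0)\|+\|\beta(0)\|\lesssim\zeta:=N^{-1/4}+\gamma_0^{-1/4}. \tag{8}
$$

The rest of the proof is deterministic, given (7) and (8).

Write $v=v_\parallel+v_\perp$ with $v_\parallel=\Pi v$. Since $y^2$ is even, (3) gives $\langle y^2\phi(\omega\cdot x)x\rangle=\frac12(I+\Pi)\omega$. Using $\Delta=ay-h$ and $\dot s=-a^2s/2$, we obtain the exact equations

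$$
\begin{aligned}
\dot v&=-\tfrac12a^2v_\perp-2a\langle yh\,\phi(\omega\cdot x)x\rangle+\langle h^2\phi(\omega\cdot x)x\rangle+\xi_w/\sigma,\\
\dot\beta&=a\sigma\langle y\,[\phi(\omega\cdot x)-\phi(g\cdot x)]\rangle-\sigma\langle h\,\phi(\omega\cdot x)\rangle+\xi_b.
\end{aligned} \tag{9}
$$

Define the following linear operators between functions of $x$ and neuron variables:

$$
\begin{gathered}
\mathcal T\chi=\langle\chi\,\phi(g\cdot x)\rangle,\qquad\mathcal T^*\beta=\mathbb E[\beta\,\phi(g\cdot x)],\qquad\mathcal R\chi=2\langle y\chi\,\phi(g\cdot x)x\rangle,\\
\mathcal Uv=\lambda^{-1}\mathbb E[y(g)\phi'(g\cdot x)\,v\cdot x],\qquad\mathcal Vv=\lambda^{-1}\mathcal T^*(\nabla y(g)\cdot v).
\end{gathered}
$$

All have norm $\lesssim1$, because $|y(g)|\le|g|$ and $|\nabla y|\le k$. The part of $h$ that is linear in $(v,\beta)$ is

$$
h_1=\kappa(\chi+u\,\mathcal Uv_\perp),\qquad\text{where}\quad\chi:=\lambda^{-1}\mathcal T^*\beta+u\,\mathcal Uv_\parallel.
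$$

Let $\mathcal H$ be the closed span of the functions $re^{\mathrm ij\theta}$ with $j$ even or $j=\pm1$. It consists of the 1-homogeneous functions of $z$ whose odd part is linear. Since $\phi(p)=(p+|p|)/2$, it contains the range of $\mathcal T^*$ and the image under $\mathcal U$ of every planar field. In particular $\chi\in\mathcal H$.

The function $\mathcal Uv_\perp$ is linear in $x_\perp=(I-\Pi)x$. Thus $\mathcal T\mathcal Uv_\perp=0$ and $\mathcal R\mathcal Uv_\perp$ is perpendicular, while $\mathcal R\chi$ is planar. Differentiating (4) gives $\langle y\phi'(g\cdot x)x\rangle=\lambda\nabla y(g)$. We define remainders $F_v$ and $F_\beta$ by rewriting (9) as

$$
\begin{aligned}
\dot v_\perp&=-\tfrac12a^2v_\perp-ac\,\mathcal R\mathcal Uv_\perp+(I-\Pi)F_v,\\
\dot v_\parallel&=-a\kappa\,\mathcal R\chi+\Pi F_v,
\end{aligned} \tag{10}
$$

and $\dot\beta=a\kappa\nabla y(g)\cdot v_\parallel-\sigma\kappa\mathcal T\chi+F_\beta$. Differentiating the definition of $\chi$ then gives

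$$
\dot\chi=-\sigma^2\mathcal T^*\mathcal T\chi+a\kappa(\mathcal U+\mathcal V)v_\parallel-ac\,\mathcal U\mathcal R\chi+F_\chi, \tag{11}
$$

where $F_\chi=\lambda^{-1}\mathcal T^*F_\beta+u\,\mathcal U\Pi F_v\in\mathcal H$.

### A.4 The Linear System Amplifies Errors Polynomially

**Lemma 5.** *For $\tau\le T$, solutions of (10) and (11) satisfy*

$$
\|v(\tau)\|+\|\chi(\tau)\|\lesssim\|v(0)\|+\|\chi(0)\|+\int_0^\tau(\|F_v\|+\|F_\chi\|).
$$

*Proof.* We split the system into blocks and show that each propagator, between any two ordered times in $[0,T]$, has norm $\lesssim1$. Variation of constants then gives the lemma.

**Perpendicular block.** Let $\mathcal S=\mathcal R\mathcal U$ act on perpendicular fields. We have

$$
\mathcal Sv=2\langle y\,\Omega(z)\phi(g\cdot z)\rangle,\qquad\Omega(z)=\lambda^{-1}\mathbb E[y(g)\phi'(g\cdot z)v].
$$

The function $\Omega$ is a constant plus an odd function. Hence $\mathcal Sv$ has the form $y(g)p+\Gamma g$ for a vector $p$ and a matrix $\Gamma$.

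For $v=y(g)p$ we get $\Omega=p/(2\lambda)$, so $\mathcal Sv=v$. For $v=\Gamma g$ we get $\Omega=\Gamma\nabla y$, and Gaussian integration by parts gives

$$
\mathcal Sv=\Gamma\langle y\nabla y\,z^\top\rangle g=\tfrac12\Gamma(\langle y^2zz^\top\rangle-I)g=v/2.
$$

Therefore $\mathcal S(\mathcal S-\frac12)(\mathcal S-1)=0$. The three spectral projections are fixed quadratic polynomials in $\mathcal S$, so $\|e^{-\alpha\mathcal S}\|\le C(1+\|\mathcal S\|)^2\lesssim1$ for every $\alpha\ge0$. The propagator is $\exp(-\frac12\int a^2)\exp(-\mathcal S\int ac)$, which thus has norm $\lesssim1$.

**Reduction of the planar block.** Write $\chi=\chi_{\rm e}+\ell\cdot z$ with $\chi_{\rm e}$ even. By parity,

$$
\mathcal R\chi=Bg+J_\ell,\qquad B=\langle y\chi_{\rm e}zz^\top\rangle,\qquad J_\ell=\langle y\,(\ell\cdot z)\,|g\cdot z|\,z\rangle.
$$

Hence $v_\parallel=v_0+Qg+J_p$, where

$$
v_0=v_\parallel(0)+\int_0^\tau\Pi F_v,\qquad\dot Q=-a\kappa B,\qquad\dot p=-a\kappa\ell,\qquad Q(0)=0,\quad p(0)=0.
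$$

The matrix $Q$ is symmetric. We add $a\kappa(\mathcal U+\mathcal V)v_0\in\mathcal H$ to the forcing in (11). By (6), its integrated norm is $\lesssim\|v(0)\|+\int\|F_v\|$. It remains to study the unforced system for $(Q,p,\chi)$. The formulas below show that it splits by parity.

**Odd modes.** Both $J_p$ and $y(g)$ are even in $g$. By (3) and (4),

$$
\mathcal UJ_p=\tfrac1{2\lambda}\mathbb E[y(g)J_p]\cdot z=2p\cdot z.
$$

Since $\nabla y(g)\cdot J_p$ is odd in $g$, the function $\mathcal VJ_p$ is also linear. Thus $(\mathcal U+\mathcal V)J_p=(Kp)\cdot z$ for a matrix with $\|K\|\le Ck/\lambda$. In terms of $\tilde\ell=\lambda\ell$,

$$
\dot p=-a\sigma\tilde\ell,\qquad\dot{\tilde\ell}=-(\sigma^2/4+2ac)\tilde\ell+a\sigma\lambda^2Kp.
$$

Here $\lambda^2\|K\|\le Ck\lambda\le C$. For $Z=|p|^2+|\tilde\ell|^2$ it follows that

$$
\dot Z\le C\sigma|p||\tilde\ell|-\tfrac12\sigma^2|\tilde\ell|^2\le CmZ.
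$$

For the last step, drop the negative term when $\sigma\le1$ and complete the square when $\sigma>1$. By (6), the propagator has norm $\lesssim1$.

**Even modes.** Write $\chi_{\rm e}=r\sum_j\chi_je^{\mathrm ij\theta}$. Represent a symmetric matrix $Q$ by the pair $(q_0,q)\in\mathbb R\times\mathbb C$ for which $Qz=q_0z+q\bar z$. The matrix $zz^\top$ corresponds to $(r^2/2,z^2/2)$. Therefore $B$ corresponds to

$$
(4\operatorname{Re}\chi_k,\ 2X),\qquad X:=\chi_{k-2}+\chi_{-k-2}.
$$

Differentiating (4) gives

$$
\mathcal U(Qg)=\nabla y(z)\cdot Qz=r\left[\big(q_0+\operatorname{Re}(qe^{-2\mathrm i\theta})\big)\cos k\theta-k\operatorname{Im}(qe^{-2\mathrm i\theta})\sin k\theta\right].
$$

Its coefficients at frequencies $k$, $k-2$ and $-k-2$ are $q_0/2$, $(1+k)q/4$ and $(1-k)q/4$. The only others are their conjugates at the opposite frequencies.

The coefficients of $\mathcal V(Qg)$ are the same ones multiplied by $\lambda_j/\lambda$. By (4), $\lambda_{k\pm2}/\lambda=-\nu_\pm$, where

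$$
\nu_-=\frac{k+1}{k-3},\qquad\nu_+=\frac{k-1}{k+3}.
$$

The terms of order $k$ therefore cancel in $\mathcal U+\mathcal V$, and we obtain

$$
\begin{aligned}
\dot\chi_k&=-\kappa^2\chi_k+a\kappa q_0-2ac\operatorname{Re}\chi_k,&\dot q_0&=-4a\kappa\operatorname{Re}\chi_k,\\
\dot\chi_{k-2}&=-\kappa^2\nu_-^2\chi_{k-2}-a\kappa\nu_-q-\tfrac12ac(1+k)X,&\dot q&=-2a\kappa X,\\
\dot\chi_{-k-2}&=-\kappa^2\nu_+^2\chi_{-k-2}-a\kappa\nu_+q-\tfrac12ac(1-k)X.
\end{aligned}
$$

The remaining large terms have opposite signs. With $Y=(\chi_{k-2}-\chi_{-k-2})/k$,

$$
\begin{aligned}
\dot X&=-\tfrac{\kappa^2}2\left[(\nu_-^2+\nu_+^2)X+k(\nu_-^2-\nu_+^2)Y\right]-a\kappa(\nu_-+\nu_+)q-acX,\\
\dot Y&=-\tfrac{\kappa^2}2\left[\tfrac1k(\nu_-^2-\nu_+^2)X+(\nu_-^2+\nu_+^2)Y\right]-\tfrac{a\kappa}k(\nu_--\nu_+)q-acX.
\end{aligned}
$$

Since $\nu_\pm=1+O(1/k)$, (6) bounds every coefficient of the system for $(\chi_k,q_0,X,Y,q)$ by $Cm$. Its propagator has norm at most $\exp(C\int m)\lesssim1$. Returning to the original coordinates costs a factor $Ck$. Apart from the conjugates of these modes, all other even modes obey $\dot\chi_j=-\sigma^2\lambda_j^2\chi_j$ and contract. ∎

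### A.5 Controlling the Nonlinear Terms

Let $\mathcal E(\tau)=\sup_{[0,\tau]}(\|v\|+\|\beta\|)$, and work on an initial interval of $[0,T]$ on which $\mathcal E\le1$. There $\|\omega\|\lesssim1$ and $\|\Theta\|\lesssim1$. Thus $\|\Theta\|<\gamma_0$ for large $C_*$, and (7) applies. Set

$$
\Xi=\mathcal E^{5/4}+s,\qquad R_0=\phi(\omega\cdot x)-\phi(g\cdot x),\qquad R_1=R_0-\phi'(g\cdot x)\,v\cdot x.
$$

For real $p\ne0$ and $q$,

$$
|\phi(p+q)-\phi(p)-\phi'(p)q|\le|q|\,\mathbf 1_{\{|p|\le|q|\}}\le|q|^{5/4}|p|^{-1/4}.
$$

Hölder's inequality in $x$, with exponents $3$ and $3/2$, now gives for each neuron

$$
\langle R_1^2\rangle^{1/2}\le C|v|^{5/4}|g|^{-1/4}+s|g_\perp|.
$$

Hölder's inequality over neurons gives $\mathbb E[|g|\langle R_1^2\rangle^{1/2}]\lesssim\Xi$. Also $|R_0|\le|(v+sg_\perp)\cdot x|$. Since $h-h_1=\sigma\mathbb E[u\,y(g)R_1+\beta R_0]$, we conclude that

$$
\|h-h_1\|\lesssim\sigma\Xi,\qquad\|h\|\lesssim\sigma(\mathcal E+s). \tag{12}
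$$

Comparing (9) with (10) and the equation for $\beta$, the remainders are

$$
\begin{aligned}
F_v&=-a\mathcal R(h-h_1)-2a\langle yhR_0x\rangle+\langle h^2\phi(\omega\cdot x)x\rangle+\xi_w/\sigma,\\
F_\beta&=a\sigma\langle yR_1\rangle-\sigma\mathcal T(h-h_1)-\sigma\langle hR_0\rangle+\xi_b.
\end{aligned}
$$

We bound the terms as follows.

- The two averages containing $R_0$ are at most $C\|h\||v+sg_\perp|$.
- Since $h$ is 1-homogeneous, $\langle h^2|x|^2\rangle=(D+2)\|h\|^2$. The term containing $h^2$ is thus at most $(D+2)\|h\|^2|\omega|$.
- We have $\|\xi_w\|/\sigma\le\gamma_0^{-1/2}$ and $\|\mathcal T^*F_\beta\|\le\mathbb E[|g||F_\beta|]$.

Together with (12), these give

$$
\|F_v\|+\|F_\chi\|\lesssim\sigma\Xi+\gamma_0^{-1/2}.
$$

Now $\sigma s=\gamma_0^{-1/4}\sqrt\sigma$ and $T\le C\log\gamma_0$. Lemma 5, (6) and (8) therefore imply

$$
\|v(\tau)\|+\|\chi(\tau)\|\lesssim\zeta+\mathcal E(\tau)^{5/4}.
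$$

The same bound holds for $\|\beta(\tau)\|$. Indeed, (9) and (12) give $\|\dot\beta\|\lesssim\sigma(\|v\|+\|\chi\|+\Xi)+1/\gamma_0$, which we integrate using (6).

Thus, for an absolute constant $C_1$,

$$
\mathcal E\le\Lambda^{C_1}(\zeta+\mathcal E^{5/4}),\qquad\mathcal E(0)\le\Lambda^{C_1}\zeta.
$$

Choose $C_*$ so large that $\zeta<(2\Lambda^{C_1})^{-5}$. The value $\mathcal E=2\Lambda^{C_1}\zeta$ is below $1$ and violates the first inequality. By continuity, $\mathcal E<2\Lambda^{C_1}\zeta$ throughout $[0,T]$.

By (12), $\|h(T)\|\lesssim\zeta$. Also $\sigma(T)\ge1$, so $s(T)\le\gamma_0^{-1/4}$ and $\|\omega(T)-g\|\lesssim\zeta$. Since $\|y-f_T\|\le\varepsilon/2+\|h(T)\|$ and $g$ lies in the plane, increasing $C_*$ gives both conclusions. ∎

## B Proof of Theorem 3

Let $y_O$ be the rotated target, and let $\mathbf E_O$ average over the rotation. We first show that

$$
\mathbf E_O\langle y_O\psi\rangle^2\le\|\psi\|^2/d\qquad\text{for every }\psi\in L^2. \tag{13}
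$$

Write $y_O(x)=|x|Y_O(\hat x)$ with $\hat x=x/|x|$. Let $\Psi(\hat x)$ be the conditional mean of $|x|\psi(x)$ given $\hat x$. On the unit sphere, $\|Y_O\|^2=1/D$ and $\|\Psi\|^2\le D\|\psi\|^2$.

Let $P_j$ project onto spherical harmonics of degree $j$. This space has dimension $d_j=\binom{D+j-2}j+\binom{D+j-3}{j-1}$. Schur orthogonality gives

$$
\mathbf E_O\langle y_O\psi\rangle^2=\sum_j\frac{\|P_jY_I\|^2\,\|P_j\Psi\|^2}{d_j}.
$$

The terms with $j<k$ vanish, since $Y_I$ has angular frequency $k$ in the plane. For $j\ge k$ we have $d_j\ge d$. This proves (13).

**(a)** Let $\mathbf P_O$ be the law of the run, including internal randomness. Let $\mathbf P_0$ be its law when the target is zero. Given the same history, the answer to a query $\psi\ne0$ is Gaussian under both laws, with variance $\delta^2\|\psi\|^2$ and with means that differ by $\langle y_O\psi\rangle$. Under $\mathbf P_0$ the queries are independent of $O$. The chain rule for relative entropy and (13) give

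$$
\mathbf E_O\,\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_O)\le\frac{n_q}{2\delta^2d}.
$$

By Pinsker's and Jensen's inequalities, the mean total variation distance is at most $\sqrt{n_q/d}/(2\delta)$.

The squared cosine between the output $f$ and $y_O$, taken to be zero if $f=0$, lies in $[0,1]$. By (13), its mean under $\mathbf P_0$ is at most $1/d$. Since $\|y_O-f\|^2\ge1-\cos^2(f,y_O)$, the claim follows.

**(b)** Let $e=W/|W|$. Conditioning on $z$ multiplies the norm of the degree-$j$ Hermite component of $\phi(e\cdot x)$ by $|\Pi e|^j$. The target depends only on $z$ and is orthogonal to all degrees below $k$. Hence

$$
|\langle y\,\phi(W\cdot x)\rangle|\le|W|\,|\Pi e|^k.
$$

With probability at least $1-CNe^{-D/C}$, every neuron starts with

$$
\sqrt D/2\le|W_i|\le2\sqrt D,\qquad|\Pi W_i|\le\sqrt D/16,\qquad|V_i|\le\sqrt D.
$$

Until some neuron has moved by $\sqrt D/16$, we have $|\Pi W_i|/|W_i|\le2/7$ and $|V_i||W_i|\le3D$. Thus $\langle yf\rangle\le3\sqrt D\,2^{-k}/\gamma_0$.

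Because $f_0=0$, the loss has decreased by $\langle yf\rangle-\frac12\|f\|^2\le\langle yf\rangle$. The energy identity for gradient flow and Cauchy–Schwarz bound the total squared displacement of the weights by

$$
\gamma_0^2Nt\,\langle yf_t\rangle\le3\gamma_0Nt\sqrt D\,2^{-k}.
$$

This is less than $D/256$ in the stated time range, so no neuron moves that far. Finally, $\|y-f\|^2\ge1-2\langle yf\rangle$.

**(c)** Condition on the span and apply (13) to an orthonormal basis of it. The projection of $y_O$ has mean squared norm at most $P/d$. In a lazy infinite-width limit, the predictor lies in the span of the functions $K(\cdot,x_\mu)$, where the kernel $K$ and the inputs are independent of the target. ∎

## C Proofs of Proposition 1 and Theorem 4

On a finite data set, (1) is a locally Lipschitz equation for square-integrable neuron variables. Moreover

$$
\tfrac12\tfrac{d}{d\tau}\|b\|^2=\langle\Delta f\rangle\le\tfrac12\|y\|^2-\tfrac12\|\Delta\|^2.
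$$

Thus $\|b\|$ and $\int\|\Delta\|^2$ are bounded on bounded intervals. By Grönwall's inequality, so is $\|w\|$. The solution is therefore unique and global.

### C.1 Gaussian Closure

Let $O$ be an orthogonal map that preserves the labeled data. Applying $O$ to all hidden weights maps solutions to solutions and preserves the initial law. By uniqueness, $f(Ox)=f(x)$.

Taking $O=-I$ shows that $\Delta$ is even. Hence $\langle\Delta^2|w\cdot x|x\rangle=0$, and $\dot w=\frac12\langle\Delta^2xx^\top\rangle w$. This proves Proposition 1. ∎

### C.2 Linear Networks Converge

Let $y=y_*\cdot x$, $\bar y=\max|y|$, $A=\langle\Delta^2xx^\top\rangle$ and $g=\sqrt{\gamma_0}\,w(0)$. Then $w=Mg$, $b=b(0)+\alpha\cdot g$ and $f=(M\alpha)\cdot x$, where

$$
\dot M=AM,\qquad M(0)=\gamma_0^{-1/2}I,\qquad\dot\alpha=M^\top\langle\Delta x\rangle,\qquad\alpha(0)=0.
$$

The matrix $M$ is invertible. Put $\mu=M^{-1}y_*$ and $\varpi=\langle\Delta^2|M^{-1}x|^2\rangle$. Since $\frac d{d\tau}\|M^{-1}\|_F^2=-2\varpi$, the vector $\mu$ is bounded and $\int_0^\infty\varpi\le\gamma_0D/2$.

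We have $(\alpha-\mu)\cdot\dot\alpha=-\|\Delta\|^2$. Also $\dot\mu=-\langle\Delta^2yM^{-1}x\rangle$, so $|\dot\mu|\le\bar y\|\Delta\|\sqrt\varpi$. For $Z=|\alpha-\mu|^2$, this gives

$$
\dot Z\le-2\|\Delta\|^2+2\bar y\|\Delta\|\sqrt{\varpi Z}\le-\|\Delta\|^2+\bar y^2\varpi Z.
$$

By Grönwall's inequality, $Z$ is bounded and $\int_0^\infty\|\Delta\|^2<\infty$. Then $\int_0^\infty\|A\|<\infty$, so both $M$ and $\alpha$ are bounded. The integrable function $\|\Delta\|^2$ therefore has a bounded derivative and tends to zero. ∎

### C.3 Six Points on Which ReLU Networks Diverge

*The lazy dynamics fit the data.* They are $d\Delta/dt=-K\Delta$, where $K$ is proportional to the Gram matrix of the initial features. A null vector $(c_x)$ of $K$ satisfies $\sum_xc_x\phi(g\cdot x)=0$ for all $g$. The three pairs $\pm x$ have their kinks on distinct lines, so $c_x+c_{-x}=0$. The even label vector is therefore orthogonal to the null space, and $\Delta\to0$.

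*The rich dynamics do not.* The data are also invariant under $x_2\mapsto-x_2$, so $\langle\Delta^2xx^\top\rangle$ is diagonal. Its first entry is $\|\Delta\|^2$ and its second is at most $\eta^2\|\Delta\|^2$. By Proposition 1, $w=\gamma_0^{-1/2}(s_1g_1,s_2g_2)$ for a standard Gaussian $g$, with

$$
s_1=\exp\Big(\tfrac12\int_0^\tau\|\Delta\|^2\Big),\qquad1\le s_2\le s_1^{\eta^2}.
$$

Here $s_2$ is nondecreasing and $s_2/s_1$ is nonincreasing.

A neuron's correlation with the labels is

$$
\langle y\,\phi(w\cdot x)\rangle=\tfrac16\big(|w_1+\eta w_2|+|w_1-\eta w_2|-2|w_1|\big)=\tfrac13(\eta|w_2|-|w_1|)_+.
$$

Only neurons in the wedge $|w_1|<\eta|w_2|$ contribute. Such a neuron was in the wedge at all earlier times, and there $|w\cdot x|\le2\eta|w_2|$ on the data. Its readout therefore satisfies

$$
|b-b(0)|\le2\eta\gamma_0^{-1/2}s_2|g_2|\int_0^\tau\|\Delta\|.
$$

The initial readout is centered and independent of $g$, so it does not contribute to $f$. Given $g_2$, the wedge has probability at most $\sqrt{2/\pi}\,\eta|g_2|s_2/s_1$. Using $\mathbb E|g_2|^3=2\sqrt{2/\pi}$ and $\eta\le1/2$,

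$$
|\langle yf\rangle|\le\frac8{3\pi}\frac{\eta^3}{\gamma_0}\frac{s_2^3}{s_1}\int_0^\tau\|\Delta\|\le\frac{\eta^3}{\gamma_0}s_1^{-1/4}\int_0^\tau\|\Delta\|.
$$

As long as $\|\Delta\|\ge1$, the integral is at most $2\log s_1$. Since $s^{-1/4}\log s\le4/e$,

$$
|\langle yf\rangle|\le\frac{2\eta^3}{\gamma_0}s_1^{-1/4}\log s_1\le\frac{3\eta^3}{\gamma_0}\le\frac14. \tag{14}
$$

This gives $\|\Delta\|^2\ge2-2\langle yf\rangle\ge3/2$. By continuity, $\|\Delta\|$ never reaches $1$, so these bounds hold for all time.

It follows that $s_1\ge e^{3\tau/4}$, which is the claimed growth of $\|w\|$. Equation (14) then gives $\langle yf\rangle\to0$, and hence $\liminf\|\Delta\|^2\ge2$. ∎
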